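# Exact Averaging of Worst Case Bounds for Identical Brownian Queues in Series

Claude

*Autonomous unpublished manuscript*

Bandi, Bertsimas and Youssef approximate the expected transient system time in a queueing network by averaging a worst case bound over a random degree of conservatism, whose distribution they choose heuristically. We ask whether some distribution makes this average exact. For the Brownian model of any number of identical, initially empty queues in series, with arbitrary arrival variance, we show that a single distribution is exact at all times and all stable loads, and that its positive part is unique. It is built from the eigenvalues of a Gaussian Hermitian matrix, and is explicit when the arrival and service variances agree or when there are at most two queues. The proof extends the Kac–Spitzer formula for the mean waiting time to Brownian queues in series. For single-server queues whose renewal primitives have more than two moments, the relative error of the average vanishes as the job index grows and the load tends to one. A restricted version holds for multiple servers. In contrast, no distribution is exact for all initial workloads, even for one Brownian queue.

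*Key words*: Transient Queueing Theory, Robust Optimization, Tandem Queues, Random Matrices, Relaxation Time

## 1. Introduction

The transient mean waiting time in an initially empty single-server queue has been known since Kac (1954) and Spitzer (1956) expressed the expected maximum of a random walk as a sum of expected positive parts. Their formula rests on the exchangeability of the increments. In a series of queues, the system time is a maximum over lattice paths, and this symmetry is lost.

Exact transient results for queues in series have therefore relied on special structure. Glynn and Whitt (1991) related departures from a saturated line to a Brownian last passage problem. Baryshnikov (2001) and Gravner et al. (2001) identified its value with the largest eigenvalue of the Gaussian Unitary Ensemble (GUE). For exponential primitives, Dieker and Warren (2010) obtained determinantal formulas, and Baik and Nadakuditi (2014) derived phase transitions from spiked random matrices. FitzGerald and Warren (2020) found the transition density of the Brownian model with deterministic arrivals. We know of no formula for the transient mean that covers any number of queues and an arbitrary arrival variance.

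Robust queueing theory replaces distributions by uncertainty sets (Bandi et al. (2015), Whitt and You (2019)). Bandi et al. (2018) bound the worst case transient system time in closed form, in terms of one effective degree of conservatism $\Gamma$. They then treat $\Gamma$ as random and average the bound. They choose its distribution by analogy with limit laws, scale it to match a steady-state bound, and validate it by simulation. This leaves open whether a transient mean is an average of such worst case bounds at all.

### Contributions

We show that it is, for identical and initially empty Brownian queues in series. For instance, for $J$ queues whose arrival and service variances both equal $\sigma_s^2$, the exact choice is

$$
\Gamma^*=2\sigma_s\left(Z+\ell_1-\sum_{j=2}^{J}\frac{\mathcal E_j}{\ell_1-\ell_j}\right). \tag{1}
$$

Here $\ell_1>\dots>\ell_J$ are the eigenvalues of a $J\times J$ GUE matrix, $Z$ is standard normal, and the $\mathcal E_j$ are standard exponential. The matrix, $Z$ and the $\mathcal E_j$ are independent.

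An exact distribution exists for every other arrival variance as well (Theorem 4), although the steady state is then not of product form. It comes from a Kac–Spitzer formula for Brownian queues in series with a common service variance and arbitrary service rates (Theorem 3). Theorem 5 transfers the result to renewal queues in heavy traffic. Theorem 2 shows that exactness does not extend to arbitrary initial workloads.

Section 2 sets up the question. Section 3 treats a single queue and Section 4 treats queues in series. Section 5 draws consequences for relaxation and for long lines, and Section 6 concludes.

## 2. Proposed Framework

We consider $J$ first-come first-serve queues in series, each with $m$ servers. They are initially empty unless stated otherwise. The service times $X_i^{(j)}$ are i.i.d. with mean $1/\mu$. The interarrival times are $T_i=T_i^0/\rho$, where $\rho<1$ and the $T_i^0$ are i.i.d. with mean $1/(m\mu)$, independent of the service times. The arrival rate is $\lambda=\rho m\mu$, and the *slack* is $\delta=(1-\rho)/\lambda$.

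Let $S_n$ be the time from the $n^{th}$ arrival to the $n^{th}$ departure from the network. For $m=1$, this is the system time of job $n$.

### 2.1. Worst Case Behavior

For a tail coefficient $\alpha\in(1,2]$, define

$$
\widehat S(t,\delta,\Gamma)=\max_{0\le s\le t}\left(\Gamma s^{1/\alpha}-\delta s\right).
$$

Up to an additive term that depends on neither $n$ nor $\rho$, the worst case bound of Bandi et al. (2018, Eqs. (15) and (37)) is $\widehat S(m\lfloor n/m\rfloor,\delta,\Gamma)$. In terms of the parameters of their uncertainty sets,

$$
\Gamma=\Gamma_a+m^{-1/\alpha}\Big(\sum_{j=1}^J\big(\Gamma_m^{(j)+}\big)^{\alpha/(\alpha-1)}\Big)^{(\alpha-1)/\alpha}.
$$

We drop the additive term and the rounding, which are negligible in heavy traffic.

### 2.2. Average Case Behavior

We seek a distribution of $\Gamma$, depending on neither $t$ nor $\delta$, for which $\mathbb E\,\widehat S(t,\delta,\Gamma)$ is the true mean.

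**Lemma 1. (Averages of Worst Case Bounds)** *For $\delta\ge0$,*

$$
\widehat S(t,\delta,\Gamma)=\int_0^t\Big(\frac{\Gamma}{\alpha}s^{1/\alpha-1}-\delta\Big)^+ds. \tag{2}
$$

*If the function $t\mapsto\mathbb E\,\widehat S(t,1,\Gamma)$ is finite, it determines the distribution of $\Gamma^+$.*

*Proof of Lemma 1.* The function $\Gamma s^{1/\alpha}-\delta s$ is either concave or nonincreasing. Its maximum is therefore the integral of the positive part of its derivative. By Eq. (2), the average has derivative $t^{1/\alpha-1}\mathbb E(\Gamma/\alpha-t^{1-1/\alpha})^+$. This gives $\mathbb E(\Gamma/\alpha-x)^+$, and hence $\mathbb P(\Gamma/\alpha>x)$, for all $x>0$. □

By Eq. (2), exactness requires the *growth rate* of the mean to be convex in $\delta$. The mean itself is convex in $\delta$, as an expected maximum of affine functions, but this does not imply that its time derivative is.

## 3. Analysis of a Single Queue

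In this section, $J=m=1$.

### 3.1. Initially Empty Queues

For one queue, the answer follows by comparing Eq. (2) with the formula of Kac (1954).

**Theorem 1. (Averaging in an Initially Empty Queue)** *Suppose that $k^{-1/\alpha}\sum_{i\le k}(X_i-T_i^0)$ converges in distribution to a nondegenerate $\alpha$-stable variable $Z_\alpha$. If $n\to\infty$ and $(1-\rho)n^{1-1/\alpha}$ stays bounded, then*

$$
\mathbb E S_n\,\big/\,\mathbb E\,\widehat S(n,\delta,\alpha Z_\alpha)\to1 .
$$

*Proof of Theorem 1.* Let $Y_k=k^{-1/\alpha}\sum_{i\le k}(X_i-T_i+\delta)$. Kac's formula states that

$$
\mathbb E S_n-\frac1\mu=\sum_{k=1}^{n-1}\frac1k\,\mathbb E\Big(\sum_{i\le k}(X_i-T_i)\Big)^+=\sum_{k=1}^{n-1}\mathbb E\big(k^{1/\alpha-1}Y_k-\delta\big)^+ .
$$

The normalized sums in the hypothesis are bounded in $L^q$ for $q<\alpha$ (Ibragimov and Linnik (1971), Lemma 5.2.2). They therefore converge in the Wasserstein-1 distance, and $\mathbb EZ_\alpha=0$. By independence and Jensen's inequality, $k^{-1/\alpha}\sum_{i\le k}(T_i^0-1/\mu)$ is bounded in $L^1$. Hence the distance from $Y_k$ to $Z_\alpha$ is at most $o_k(1)+O(1-\rho)$.

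Replacing $Y_k$ by $Z_\alpha$ thus changes the sum by $o(n^{1/\alpha})$. The new summand is monotone in $k$, so by Eq. (2) the new sum is within $O(1)$ of

$$
\mathbb E\,\widehat S(n,\delta,\alpha Z_\alpha)=n^{1/\alpha}\,\mathbb E\,\widehat S(1,\delta n^{1-1/\alpha},\alpha Z_\alpha).
$$

The last expectation is bounded away from zero, since $\mathbb P(Z_\alpha>0)>0$. □

From now on, $\alpha=2$.

### 3.2. Initially Nonempty Queues

With an initial workload $w$, the bound of Bandi et al. (2018, Theorem 4) has a second parameter $\gamma$. On the diffusion scale it becomes $\max\{w+\gamma\sqrt t-\delta t,\ \widehat S(t,\delta,\Gamma)\}$. We compare it, at $t=1$, with a queue driven by a standard Brownian motion $B$.

**Theorem 2. (No Exact Averaging in an Initially Nonempty Queue)** *No joint distribution of $(\gamma,\Gamma)$ satisfies, for all $w\ge0$ and $\delta>0$,*

$$
\mathbb E\max\big\{w+\gamma-\delta,\ \widehat S(1,\delta,\Gamma)\big\}=\mathbb E\max\Big\{w+B(1)-\delta,\ \max_{s\le1}\,(B(s)-\delta s)\Big\}.
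$$

*Proof of Theorem 2.* Suppose that one does, and let $U_\delta=\widehat S(1,\delta,\Gamma)-\gamma$. We take right derivatives in $w$, reverse time in $B$, and set $y=w-\delta\ge-\delta$. With $\Phi$ the standard normal distribution function,

$$
\mathbb P(U_\delta\le y)=\mathbb P\Big(\max_{s\le1}(B(s)+\delta s)\le y+\delta\Big)=\Phi(y)-e^{2\delta(y+\delta)}\Phi(-y-2\delta). \tag{3}
$$

By the Gaussian tail bound, the subtracted term is at most $\Phi'(y)/(y+2\delta)$.

At $y=-\delta$, Eq. (3) vanishes. Hence $\gamma<\Gamma^++\delta$ almost surely for every $\delta>0$, and so $\gamma\le\Gamma^+$. As $\delta\to\infty$, we have $U_\delta\to-\gamma$, so $\gamma$ is standard normal.

Now take $\delta=4$. Choosing $s=1/4$ gives $\widehat S(1,4,\Gamma)\ge\Gamma^+/2-1\ge\gamma/2-1$. Thus $U_4\le-3$ forces $\gamma\ge4$, and

$$
\mathbb P(U_4\le-3)\le\Phi(-4)<4\cdot10^{-5}.
$$

But Eq. (3) gives $\mathbb P(U_4\le-3)\ge\Phi(-3)-\Phi'(3)/5>4\cdot10^{-4}$, a contradiction. □

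## 4. Analysis of Queues in Series

Let $\sigma_a^2=\operatorname{Var}(T_1^0)\ge0$, $\sigma_s^2=\operatorname{Var}(X_1^{(1)})/m^2>0$ and $\sigma^2=\sigma_a^2+\sigma_s^2$. In the Brownian model, time represents the job index, and we first allow queue $j$ its own slack $d_j\in\mathbb R$. For independent standard Brownian motions $B_0,\dots,B_J$, set

$$
N_j(t)=\sigma_aB_0(t)+\sigma_sB_j(t)-d_jt .
$$

The time spent in the first $j$ queues is given by $Q_0=0$ and

$$
Q_j(t)=N_j(t)+I_j(t),\qquad I_j(t)=\max_{r\le t}\big(Q_{j-1}(r)-N_j(r)\big).
$$

Thus $Q_j\ge Q_{j-1}$, and the idle time $I_j$ increases only when $Q_j=Q_{j-1}$. For identical queues, that is, $d=(\delta,\dots,\delta)$, we write

$$
F(t,\delta)=\mathbb E\,Q_J(t).
$$

We also define

$$
L^d(s)=\max_{0=s_0\le\dots\le s_J=s}\ \sum_{j=1}^J\big(N_j(s_j)-N_j(s_{j-1})\big),\qquad M^d(t)=\sup_{s\le t}L^d(s).
$$

Let $H$ be a $J\times J$ Hermitian Brownian motion, independent of $B_0$, with $\mathbb E|H_{ij}(t)|^2=t$. A GUE matrix is one distributed as $H(1)$. Let $\kappa_1(t)\ge\dots\ge\kappa_J(t)$ be the eigenvalues of

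$$
K^d(t)=\sigma_sH(t)+\sigma_aB_0(t)\,\mathrm{Id}-t\operatorname{diag}(d).
$$

We use two known results.

**(R1)** The processes $L^d$ and $\kappa_1$ have the same distribution. See Bougerol and Jeulin (2002) and O'Connell and Yor (2002) for $d=0$. For general $d$, see Assiotis et al. (2019) and the proof of Proposition 5 in FitzGerald and Warren (2020). The term $\sigma_aB_0$ simply adds to both processes.

**(R2)** If $\sigma_a=\sigma_s$ and all $d_j>0$, the limiting distribution of $Q_J(t)$ is that of $\sigma_s^2\sum_j\mathcal E_j/d_j$, with independent standard exponential $\mathcal E_j$ (Harrison and Williams (1992)).

By (R1), the distribution of $L^d$ does not change when the $d_j$ are permuted. Unfolding the recursion for $Q_J$ and reversing time then gives

$$
Q_J(t)\overset{d}{=}M^d(t)\quad\text{for each }t. \tag{4}
$$

If all $d_j>0$, then $M^d(\infty)<\infty$, because $L^0(s)=o(s)$.

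### 4.1. Steady State Near Saturation

The first lemma is an instance of the martingale decomposition of Kella and Whitt (1992). We include its short proof.

**Lemma 2. (Decomposition)** *If all $d_j>0$, then*

$$
M^d(\infty)\overset d=\frac{\sigma^2}{2d_J}\,\mathcal E+\zeta,
$$

*where $\mathcal E$ is standard exponential and $\zeta\ge0$ is independent of it. For $\theta>0$,*

$$
\mathbb Ee^{-\theta\zeta}=\lim_{t\to\infty}\frac1{d_Jt}\,\mathbb E\int_0^te^{-\theta Q_J}\,dI_J . \tag{5}
$$

*Proof of Lemma 2.* By Itô's formula,

$$
\mathbb Ee^{-\theta Q_J(t)}-1=\Big(\theta d_J+\frac{\theta^2\sigma^2}2\Big)\int_0^t\mathbb Ee^{-\theta Q_J(s)}ds-\theta\,\mathbb E\int_0^te^{-\theta Q_J}dI_J .
$$

By Eq. (4), the limit in Eq. (5) exists and equals $(1+\theta\sigma^2/(2d_J))\,\mathbb Ee^{-\theta M^d(\infty)}$. It is a limit of Laplace transforms of measures on $[0,\infty)$, and it tends to one as $\theta\downarrow0$. By the continuity theorem, it is the transform of a probability distribution. □

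We now let the last queue approach saturation. For $g\in(0,\infty)^{J-1}$, set

$$
d(\epsilon)=(g_1+\epsilon,\dots,g_{J-1}+\epsilon,\epsilon),\qquad h_\epsilon(y;g)=\frac{\sigma^2}{2\epsilon}\,\mathbb P\big(M^{d(\epsilon)}(\infty)\le y\big).
$$

Let $\zeta_\epsilon$ be the variable of Lemma 2 for $d(\epsilon)$.

**Lemma 3. (Residual Delay)** *As $\epsilon\downarrow0$, $\zeta_\epsilon$ converges in distribution to a variable $\xi(g)\ge0$ with mean $\sigma_s^2\sum_j1/g_j$. Moreover:*

**(a)** *$h_\epsilon(\cdot\,;g)$ is 1-Lipschitz, is at most $y^+$, and converges pointwise to $\mathbb E(y-\xi(g))^+$;*

**(b)** *$\xi(cg)\overset d=\xi(g)/c$ for all $c>0$.*

For $J=1$, the vector $g$ is empty and $\xi=0$.

*Proof of Lemma 3.* Let $q=2\epsilon/\sigma^2$. By Lemma 2,

$$
h_\epsilon(y;g)=q^{-1}\,\mathbb E\big[1-e^{-q(y-\zeta_\epsilon)^+}\big].
$$

This gives the two bounds in (a), and also

$$
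\big|h_\epsilon(y;g)-\mathbb E(y-\zeta_\epsilon)^+\big|\le qy^2/2. \tag{6}
$$

We next show that $h_\epsilon$ converges. Maximizing over $s_{J-1}$ last, we can write $L^{d(0)}=\sigma W+A$. Here $\sigma W=\sigma_aB_0+\sigma_sB_J$, and $A$ is adapted, continuous and nondecreasing, with $A(0)=0$.

The term $B_0$ cancels in $A$, and $-\sigma_sB_J$ takes the place of $\sigma_aB_0$. So $A(\infty)$ is distributed as $M^g(\infty)$ in a line of $J-1$ queues with *equal* arrival and service variances. By (R2), $\mathbb EA(\infty)=\sigma_s^2\sum_j1/g_j<\infty$.

Fix $y\ge0$. For $\epsilon\ge0$, let $\tau_\epsilon=\inf\{u:L^{d(0)}(u)-\epsilon u>y\}$. For $\epsilon>0$, the process

$$
Y(u)=\exp\big\{q\,(L^{d(0)}(u)-\epsilon u-y)\big\}
$$

satisfies $dY=qY(\sigma\,dW+dA)$. It is at most one up to $\tau_\epsilon$, equals one at $\tau_\epsilon$ if that time is finite, and tends to zero as $u\to\infty$. Optional stopping gives

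$$
h_\epsilon(y;g)=\frac{\mathbb P(\tau_\epsilon=\infty)}q=\frac{1-e^{-qy}}q-\mathbb E\int_0^{\tau_\epsilon}Y\,dA .
$$

As $\epsilon\downarrow0$, we have $\tau_\epsilon\downarrow\tau_0$ and $Y\to1$ pointwise. By dominated convergence,

$$
h_\epsilon(y;g)\to h(y):=y-\mathbb EA(\tau_0).
$$

Set $h=0$ on $(-\infty,0)$. By Eq. (6), $h$ is a limit of convex functions, so it is convex. Also, $y-h(y)\to\mathbb EA(\infty)$ as $y\to\infty$. Hence the right derivative of $h$ is the distribution function of a variable $\xi(g)\ge0$ with mean $\mathbb EA(\infty)$, and $h(y)=\mathbb E(y-\xi(g))^+$.

Derivatives of convergent convex functions converge wherever the limit is differentiable, so $\zeta_\epsilon\Rightarrow\xi(g)$. Part (b) follows from the Brownian scaling $M^{cd}(\infty)\overset d=M^d(\infty)/c$. □

### 4.2. Transient Behavior

Let $g(s)=(\kappa_1(s)-\kappa_j(s))_{j=2}^J$. When the argument of $\xi$ is random, $\xi$ is sampled conditionally on the matrix from the distribution in Lemma 3.

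**Theorem 3. (Kac–Spitzer Formula for Brownian Queues in Series)** *For all $J\ge1$, $\sigma_a\ge0$, $\sigma_s>0$, $d\in\mathbb R^J$ and $t\ge0$,*

$$
\mathbb E\,Q_J(t)=\int_0^t\mathbb E\Big(\kappa_1(s)-\xi\big(g(s)/s\big)\Big)^+\,\frac{ds}s . \tag{7}
$$

For $J=1$, this is the Brownian version of Kac's formula. The proof expresses the growth of a running maximum through the probability of being near it. A time change then turns this probability into a steady-state probability for a line whose slacks are given by eigenvalue gaps. The time change is the classical one for Brownian bridges. FitzGerald and Warren (2020, Section 2) use it for Hermitian bridges that end at zero.

*Proof of Theorem 3.* Let $M(t)=\max_{s\le t}\kappa_1(s)$ and $R=M-\kappa_1$. By (R1) and Eq. (4), $\mathbb EQ_J(t)=\mathbb EM(t)$.

**(a) Time spent near the maximum.** The eigenvalues are almost surely distinct at all positive times. For $d=0$, see Anderson et al. (2010, Section 4.3); the general case follows by Girsanov's theorem. Itô's formula gives $\kappa_1(t)=\sigma W(t)+\int_0^ta(s)\,ds$, where $W$ is a standard Brownian motion,

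$$
a=\sigma_s^2\sum_{j\ge2}\frac1{\kappa_1-\kappa_j}-v^*\operatorname{diag}(d)\,v,
$$

and $v$ is a unit eigenvector for $\kappa_1$. The first term is nonnegative, the second is bounded, and $\kappa_1(t)$ is integrable. Hence $\mathbb E\int_0^t|a|\,ds<\infty$.

We apply the Itô–Tanaka formula to $f(R)$, where $f(r)=((\epsilon-r)^+)^2/(2\epsilon)$. Since $M$ increases only when $R=0$, and $f'(0)=-1$,

$$
\mathbb Ef(R(t))-\frac\epsilon2=-\mathbb EM(t)+\mathbb E\int_0^t\Big(1-\frac R\epsilon\Big)^+a\,ds+\frac{\sigma^2}{2\epsilon}\int_0^t\mathbb P(R(s)\le\epsilon)\,ds .
$$

The left side is $O(\epsilon)$. Since $R$ has quadratic variation $\sigma^2t$, the occupation formula shows that its zero set has Lebesgue measure zero. The middle term on the right therefore tends to zero by dominated convergence. Thus

$$
\mathbb EM(t)=\lim_{\epsilon\downarrow0}\int_0^t\frac{\sigma^2}{2\epsilon}\,\mathbb P(R(s)\le\epsilon)\,ds. \tag{8}
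$$

**(b) Reduction to a steady state.** Fix $s>0$ and condition on $K^d(s)$. The path on $[0,s)$ is a Brownian bridge, which we represent as

$$
K^d(r)=\frac rsK^d(s)+\frac{s-r}s\,\widetilde K(u),\qquad u=\frac{sr}{s-r}\in[0,\infty),
$$

where $\widetilde K$ is an independent copy of $K^0$.

Let $b=\kappa_1(s)+\epsilon$. The event $R(s)\le\epsilon$ says that $K^d(r)\preceq b\,\mathrm{Id}$ for all $r<s$, in the semidefinite order. After multiplication by $s/(s-r)=1+u/s$, it reads

$$
\widetilde K(u)-u\,\frac{b\,\mathrm{Id}-K^d(s)}s\preceq b\,\mathrm{Id}\qquad\text{for all }u\ge0.
$$

The matrix $(b\,\mathrm{Id}-K^d(s))/s$ has eigenvalues $\epsilon/s$ and $(\kappa_1(s)-\kappa_j(s)+\epsilon)/s$ for $j\ge2$. We may take it to be diagonal, since the distribution of $\widetilde K$ is invariant under unitary conjugation. Applying (R1) once more gives

$$
\frac{\sigma^2}{2\epsilon}\,\mathbb P\big(R(s)\le\epsilon\mid K^d(s)\big)=\frac1s\,h_{\epsilon/s}\big(\kappa_1(s)+\epsilon;\ g(s)/s\big).
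$$

**(c) Passage to the limit.** By Lemma 3(a) and dominated convergence, the integrand in Eq. (8) converges to that in Eq. (7). It is also bounded by

$$
\min\Big\{\frac{\mathbb E\kappa_1(s)^++\epsilon}s,\ \frac{\sigma^2}{2\epsilon}\Big\}\le\frac{\mathbb E\kappa_1(s)^+}s+\frac\sigma{\sqrt{2s}},
$$

which is $O(s^{-1/2})$ on $(0,t]$. Dominated convergence completes the proof. □

### 4.3. Choice of Variability Distribution

Let $\ell_1>\dots>\ell_J$ be the eigenvalues of a GUE matrix, and let $Z$ be an independent standard normal variable. Define

$$
\Gamma^*=2\big(\sigma_aZ+\sigma_s\ell_1-\xi(g^*)\big),\qquad g^*=\big(\sigma_s(\ell_1-\ell_j)\big)_{j=2}^J . \tag{9}
$$

**Theorem 4. (Exact Averaging for Identical Brownian Queues in Series)** *For all $J\ge1$, $\sigma_a\ge0$ and $\sigma_s>0$, the initially empty line satisfies*

$$
F(t,\delta)=\mathbb E\,\widehat S(t,\delta,\Gamma^*)\qquad\text{for all }t\ge0\text{ and }\delta\ge0 .
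$$

*Any other $\Gamma$ with this property satisfies $\Gamma^+\overset d=\Gamma^{*+}$. If $\sigma_a=\sigma_s$, then $\Gamma^*$ is given by Eq. (1).*

*Proof of Theorem 4.* A common slack shifts all eigenvalues equally and leaves their gaps unchanged. Hence

$$
\big(\kappa_1(s),\ g(s)/s\big)\overset d=\big(\sqrt s\,(\sigma_aZ+\sigma_s\ell_1)-\delta s,\ g^*/\sqrt s\big).
$$

By Lemma 3(b), Eq. (7) becomes

$$
F(t,\delta)=\int_0^t\mathbb E\Big(\frac{\Gamma^*}{2\sqrt s}-\delta\Big)^+ds .
$$

Lemma 1 now gives both the identity and uniqueness. If $\sigma_a=\sigma_s$, then (R2) identifies $\zeta_\epsilon$ as $\sigma_s^2\sum_j\mathcal E_j/(g_j+\epsilon)$. Thus $\xi(g)\overset d=\sigma_s^2\sum_j\mathcal E_j/g_j$, which yields Eq. (1). □

For two queues, the distribution is explicit for every arrival variance.

**Proposition 1. (Two Queues)** *Let $J=2$, and define $\omega\in[\pi/4,\pi/2)$ by $\cos\omega=\sigma_s/(\sigma\sqrt2)$. Then $\xi(g)\overset d=\sigma_s^2\eta/g$, where for $\theta>0$,*

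$$
\mathbb Ee^{-\theta\eta}=\left[\frac{\pi\theta\tan\omega}{2\omega\cos(\pi z/(2\omega))}\right]^2,\qquad\cos z=\cos\omega+\theta\sin\omega\tan\omega,
$$

*and $z$ is taken in $[0,\omega)$ or on the imaginary axis.*

The proof is in Appendix A1. The transform equals $(1+\theta)^{-1}$ for equal variances, in agreement with Eq. (1). It equals $(1+\theta/2)^{-2}$ for deterministic arrivals.

We now return to the renewal model of Section 2.

**Theorem 5. (Exactness in Heavy Traffic)** *Fix $J$ and $m$. Suppose that $\sigma_s>0$ and that the interarrival and service times have finite $p^{th}$ moments for some $p>2$. Let $n\to\infty$ and $\rho\uparrow1$. If $m>1$, assume also that $n(1-\rho)^p\to0$. Then*

$$
\mathbb ES_n\,\big/\,\mathbb E\,\widehat S(n,\delta,\Gamma^*)\to1 .
$$

*Any fixed distribution of $\Gamma$ with this property satisfies $\Gamma^+\overset d=\Gamma^{*+}$.*

The proof is in Appendix A2. For single-server queues, no relation between $n$ and $\rho$ is needed. For multiple servers, the allowed range includes the relaxation scale $n\asymp(1-\rho)^{-2}$.

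## 5. Insights

### 5.1. Relaxation

For $\delta>0$, we have $\widehat S(\infty,\delta,\Gamma)=(\Gamma^+)^2/(4\delta)$. Completing the square in Theorem 4 gives the exact distance to steady state:

$$
F(\infty,\delta)-F(t,\delta)=\frac1\delta\,\mathbb E\Big[\big((\Gamma^*/2-\delta\sqrt t)^+\big)^2\Big]. \tag{10}
$$

For equal variances, a single set of samples from Eq. (1) therefore estimates the relaxation curve at every load, without simulating any queue.

Eq. (10) also has a random matrix interpretation. Take $\sigma_a=\sigma_s=1$ and $d=(x,\dots,x)$ with $x\ge0$. Then $M^d(1)-B_0(1)+x$ is a last passage value with $J+1$ rows, the last of which is $xs-B_0(s)$. Let $G$ be a GUE matrix of size $J+1$ and $P$ a rank-one orthogonal projection. By (R1),

$$
F(1,x)=\mathbb E\,\lambda_{\max}(G+xP)-x. \tag{11}
$$

Combining this with Eq. (10) and (R2), we obtain for $x>0$

$$
\mathbb E\,\lambda_{\max}(G+xP)=x+\frac Jx-\frac1x\,\mathbb E\Big[\big((\Gamma^*/2-x)^+\big)^2\Big].
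$$

In this identity, the switch of the worst case bound from its transient state to its steady state corresponds to the separation of an outlying eigenvalue. This is the type of transition that Baik and Nadakuditi (2014) study asymptotically for exponential queues.

### 5.2. Long Lines

Let $e_k$ be the expected largest eigenvalue of a GUE matrix of size $k$. It is known that

$$
e_k=2\sqrt k-(c_0+o(1))\,k^{-1/6},
$$

where $-c_0\approx-1.771$ is the mean of the GUE Tracy–Widom distribution. See Ledoux and Rider (2010) for the convergence of moments.

**Proposition 2. (Conservatism in Long Lines)** *For fixed $\sigma_a\ge0$ and $\sigma_s>0$, we have $\Gamma^{*+}/\sqrt J\to2\sigma_s$ in $L^2$ as $J\to\infty$. If $\sigma_a=\sigma_s$, then*

$$
\mathbb E\,\Gamma^{*+}=\sigma_se_{J+1},\qquad\mathbb E(\Gamma^{*+})^2=4\sigma_s^2J,\qquad\operatorname{Var}(\Gamma^{*+})\sim4c_0\sigma_s^2J^{1/3}.
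$$

*Proof of Proposition 2.* By Theorem 4, $\mathbb E\Gamma^{*+}=F(1,0)$ and $\mathbb E(\Gamma^{*+})^2=4F(\infty,1)$. For equal variances, the claims follow from Eq. (11), (R2) and the expansion of $e_k$.

In general, $F(1,0)\ge\mathbb EL^0(1)=\sigma_se_J$. For an upper bound on the second moment, split $\sigma_aB_0$ into $\sigma_sB_0+(\sigma_a-\sigma_s)B_0$. Assign slack $1-u$ to the resulting line with equal variances, and slack $u$ to the remaining Brownian motion. This gives

$$
F(\infty,1)\le\frac{\sigma_s^2J}{1-u}+\frac{(\sigma_a-\sigma_s)^2}{2u}.
$$

With $u=J^{-1/2}$, the two bounds imply convergence in $L^2$. □

The exact degree of conservatism thus concentrates in long lines, whereas the calibration in Bandi et al. (2018, Eqs. (41) and (43)) does not. For $m=1$ and $\sigma_a=\sigma_s$, the law of large numbers shows that their choice satisfies

$$
\Gamma/(\sigma_s\sqrt J)\to\sqrt{2/\Phi(1)}\,(1+Z)\quad\text{in }L^2 .
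$$

Comparing the first two moments of the positive parts, the ratio of their average to $F$ is about $0.84$ as $t\to0$ and about $1.14$ as $t\to\infty$, when $J$ is large.

## 6. Concluding Remarks

For identical, initially empty Brownian queues in series, the expected transient system time is exactly an average of worst case bounds. The averaging distribution depends on the number of queues and on the two variances, but on neither time nor load. With arbitrary initial workloads, the corresponding representation fails already for one queue.

When $J\ge3$ and $\sigma_a\ne\sigma_s$, we have characterized $\xi$ and computed its mean, but have not given its distribution in closed form. Our heavy traffic results give no error rate at a fixed load. We also leave open whether exact distributions exist for heavy-tailed queues in series and for queues that are not identical.

## Appendix A

### A1. Proof of Proposition 1

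We use the invariant method for reflected Brownian motion in a wedge, as developed in Bousquet-Mélou et al. (2021), here at the boundary of stability. By scaling, take $\sigma_s=1$ and $g=1$, so that $d=(1+\epsilon,\epsilon)$. Let $c=\sigma^2/2=1/(4\cos^2\omega)$ and $\phi(\theta)=\mathbb Ee^{-\theta\xi(1)}$.

**(a) A functional equation.** For $\beta\in(0,1)$ and $\epsilon\ge0$, let $\theta_\epsilon$ be the unique root in $(0,\beta)$ of

$$
c\theta^2+\epsilon\theta=(\beta-\theta)(1-\beta).
$$

We apply Itô's formula to the bounded process $\exp\{-\theta_\epsilon Q_1-\beta(Q_2-Q_1)\}$. The $dt$ term vanishes by the choice of $\theta_\epsilon$, so

$$
\Big|(\beta-\theta_\epsilon)\,\mathbb E\int_0^te^{-\beta Q_2}dI_1-\beta\,\mathbb E\int_0^te^{-\theta_\epsilon Q_2}dI_2\Big|\le1 .
$$

By Eq. (5) and Lemma 3,

$$
\psi(\beta):=\lim_{\epsilon\downarrow0}\lim_{t\to\infty}\frac1{\epsilon t}\,\mathbb E\int_0^te^{-\beta Q_2}dI_1=\frac{\beta\,\phi(\theta_0)}{\beta-\theta_0}.
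$$

On a half-plane $\operatorname{Re}\beta\ge b$, the Laplace transform of a positive measure on $[0,\infty)$ is bounded in modulus by its value at $b$. Vitali's theorem, applied to each of the two limits, therefore extends $\psi$ analytically to $\operatorname{Re}\beta>0$. For $\theta=\theta_0$, the last identity reads

$$
\frac{\phi(\theta)}{c\theta^2}=\frac{\psi(\beta)}{\beta(1-\beta)} . \tag{12}
$$

**(b) Its solution.** Set

$$
\theta(z)=\frac{\cos\omega\,(\cos z-\cos\omega)}{\sin^2\omega},\qquad\beta(z)=1-\frac{1-\cos(z-\omega)}{2\sin^2\omega}.
$$

Then $\beta-\theta=(1-\cos(z+\omega))/(2\sin^2\omega)$, and hence $(\beta-\theta)(1-\beta)=c\theta^2$. For $z\in(0,\omega)$, we have $0<\theta<\beta<1$, so Eq. (12) holds.

On the strip $|\operatorname{Re}z|<\omega$, we have $\operatorname{Re}\theta>0$. The left side of Eq. (12) is therefore analytic and even there.

On the strip $|\operatorname{Re}z-\omega|<\omega$, we have $\operatorname{Re}\beta>1-1/(2+2\cos\omega)>0$. There the right side is symmetric about $\omega$, and analytic except for a pole of order at most two at $\omega$.

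The two sides thus extend to one even, $2\omega$-periodic meromorphic function $\Psi$. Its poles lie at odd multiples of $\omega$ and have order at most two. Since $|\phi|\le1$, we have $\Psi\to0$ as $|\operatorname{Im}z|\to\infty$.

Let $w=\cos(\pi z/\omega)$. Then $(1+w)\Psi$ is an entire function of $w$ that is $o(|w|)$. By Liouville's theorem it is constant, so

$$
\phi(\theta)=C\theta^2/\cos^2(\pi z/(2\omega)).
$$

As $z\uparrow\omega$, we have $\theta\sim(\omega-z)\cot\omega$ and $\phi\to1$. This gives $C=(\pi\tan\omega/(2\omega))^2$. □

### A2. Proof of Theorem 5

By Theorem 4, the denominator equals

$$
F(n,\delta)=\sqrt n\,F(1,\delta\sqrt n)=\delta^{-1}F(n\delta^2,1).
$$

The function $F(1,\cdot)$ is continuous and positive on $[0,\infty)$. Also, $0<F(\infty,1)<\infty$, because $\Gamma^*\le2(\sigma_aZ+\sigma_s\ell_1)$. Hence $F(n,\delta)$ is of order $\min\{\sqrt n,1/\delta\}$.

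**(a) Single-server queues.** We unfold the Lindley recursions, reverse the order of jobs and queues, and relabel. This gives

$$
S_n\overset d=\frac J\mu+\max_{0\le k<n}(V_k-\delta k),
$$

where

$$
V_k=\max_{0=k_0\le\dots\le k_J=k}\ \sum_{j=1}^J\sum_{i=k_{j-1}}^{k_j}\Big(X_i^{(j)}-\frac1\mu\Big)-\sum_{i=1}^k\Big(T_i-\frac1\lambda\Big).
$$

By Donsker's theorem and continuous mapping, as in Glynn and Whitt (1991), the process $r^{-1/2}V_{\lfloor r\cdot\rfloor}$ converges in distribution to $L^0$ on compact intervals as $r\to\infty$ and $\rho\to1$.

The inequalities of Doob and of Marcinkiewicz and Zygmund give $\mathbb E\max_{k\le r}|V_k|^p\le Cr^{p/2}$ for $r\ge1$ and $\rho\ge1/2$. Expected maxima over compact intervals therefore converge as well. Using $(v-a)^+\le|v|^p/a^{p-1}$ on dyadic blocks, we also obtain

$$
\delta\,\mathbb E\sup_{k>r}(V_k-\delta k)^+\le\delta\sum_{l\ge0}\frac{C(2^{l+1}r)^{p/2}}{(\delta2^lr)^{p-1}}\le C'(\delta^2r)^{1-p/2}. \tag{13}
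$$

It suffices to consider subsequences along which $\delta\sqrt n\to x\in[0,\infty]$.

- If $x<\infty$, taking $r=n$ shows that $\mathbb ES_n/\sqrt n\to F(1,x)$.
- If $x=\infty$, truncate the maximum at $k\le t/\delta^2$. Its expectation, multiplied by $\delta$, tends to $F(t,1)$. By Eq. (13), the scaled truncation error is at most $C't^{1-p/2}$. Letting $t\to\infty$ gives $\delta\,\mathbb ES_n\to F(\infty,1)$.

In both cases, $\mathbb ES_n/F(n,\delta)\to1$.

**(b) Multi-server queues.** We assign the service times at each queue in the order of arrival to that queue, which does not change the distribution of $S_n$. At a given queue, let $a_i$ be the $i^{th}$ arrival epoch and $b_i$ the start of the corresponding service. Let $\bar X=\max_{i\le n}X_i$ and

$$
b_n^*=\max_{k\le n}\Big(a_k+\frac1m\sum_{i=k}^{n-1}X_i\Big).
$$

At time $b_n$, at most $m-1$ earlier jobs are unfinished. Hence, for every $k\le n$,

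$$
\sum_{i=k}^{n-1}X_i\le m(b_n-a_k)+(m-1)\bar X .
$$

Now let $k\le n$ be the last job that does not wait. Throughout $[a_k,b_n)$, all servers are busy, with jobs $k,\dots,n-1$ and at most $m-1$ earlier jobs. Hence

$$
m(b_n-a_k)\le\sum_{i=k}^{n-1}X_i+(m-1)\bar X .
$$

Together these inequalities give $|b_n-b_n^*|\le\bar X$.

The $n^{th}$ departure epoch lies in $[b_n,b_n+\bar X]$. It is therefore within $2\bar X$ of $b_n^*+X_n/m$, the $n^{th}$ departure epoch of a single server with service times $X_i/m$. The same bound holds for all indices up to $n$.

The single-server map from arrival epochs to departure epochs is 1-Lipschitz in the maximum norm. Let $S_n^*$ be the system time in the line of these faster single servers. By induction over the queues,

$$
\mathbb E|S_n-S_n^*|\le2\sum_{j=1}^J\mathbb E\max_{i\le n}X_i^{(j)}=O(n^{1/p}).
$$

Since $p>2$ and $n\delta^p\to0$, this is $o(\min\{\sqrt n,1/\delta\})$. Part (a), applied to $S_n^*$, gives the claim.

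**(c) Uniqueness.** Suppose that $\Gamma$ has the stated property. Taking $n=\lfloor t/\delta^2\rfloor$ gives $\mathbb E\,\widehat S(t,1,\Gamma)=F(t,1)$ for every $t>0$. By Lemma 1, $\Gamma^+\overset d=\Gamma^{*+}$. □
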